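# All or Nothing: The Communication Cost of Improving Partition-Merge for MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The Partition-Merge (PM) algorithm of Blondel, Jung, Kohli and Shah approximates the Maximum A Posteriori (MAP) assignment of a pairwise Markov random field by solving small pieces of the graph in isolation. We ask how much can be gained, in the worst case, by letting the pieces communicate. In our model, machines hold disjoint pieces chosen independently of the node potentials, and they may compute and interact without restriction. The alphabet is a sufficiently large constant, and all log-potentials are 0 or 1.

On $n$-node graphs with polynomial growth of degree $\rho$, PM obtains a $(1-\delta)$-approximation with pieces of size $O((\delta^{-1}\log\delta^{-1})^\rho)$ and no communication. For every $\rho>1$ and small $\delta$, we construct such graphs on which pieces smaller by a suitable constant factor force $\Omega(n)$ bits of communication. Up to a constant, this is the cost of publishing the entire input. On grids of dimension $d\ge2$, the same jump occurs at piece size $\Theta(\delta^{-d})$. We also show that the additive error bound of PM has the best possible constant: on a planar grid split between two machines, improving it by any fixed percentage requires $\Omega(n)$ bits. No complexity assumption is used.

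## 1 Introduction

When a graphical model is too large for one machine, it is divided among many. Partition-Merge [6] then does the simplest thing possible: each machine optimizes its own piece, and the answers are concatenated. The error is controlled by the edges between pieces, and on graphs of polynomial growth these can be made rare.

The merge step looks like the obvious place for improvement. Machines could exchange beliefs, negotiate dual variables, or send summaries of their pieces to a coordinator. A piece influences the rest of the graph only through its boundary. One might therefore hope to remove most of the error with communication proportional to the boundary, or at least much smaller than the input. We show that in the worst case this is impossible.

**Summary of results.** We allow any randomized interactive protocol and any partition that is independent of the node potentials. All results use a sufficiently large constant alphabet and log-potentials in $\{0,1\}$.

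1. For every $\rho>1$ there are graphs of growth degree $\rho$ on which a $(1-\delta)$-approximation requires either pieces of size $\Omega((\delta^{-1}\log\delta^{-1})^\rho)$ or $\Omega(n)$ bits of communication. This matches the piece size of PM, including its logarithmic factor (Theorem 1).
2. On the $d$-dimensional grid with $d\geq 2$ and side at least $1/\delta$, it requires either pieces of size $\Omega(\delta^{-d})$ or $\Omega(n)$ bits. This is also tight (Theorem 2).
3. PM loses at most the sum, over cut edges, of the range of the log-potential. On a planar grid cut in half, guaranteeing $1-\eta$ times this loss requires $\Omega(n)$ bits, for every fixed $\eta>0$ (Theorem 3).

The difficulty is that bounded potentials on a grid enforce very little. An assignment can detach any region by violating its boundary, which is far smaller than its volume. Yet we need a gap, as large as the boundary of a piece, whose detection depends on information spread over the whole volume. We obtain it by making the assignment draw an interface through random data and testing the data on that interface with an error-correcting code. One interface is planted to pass the test. There are too few cheap interfaces for random data to pass by accident, and the machines do not know which one was planted.

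### Related Work and Our Contributions

**MAP inference.** Approximate inference by graph decomposition was developed by Jung and Shah [13] and by Blondel et al. [6]. These works give upper bounds. We supply matching lower bounds that survive any merge step with $o(n)$ communication.

**Lower bounds for distributed optimization.** The closest earlier results that we know are those of Censor-Hillel, Khoury and Paz [9] and Bachrach et al. [4], extended to several parties by Efron, Grossman and Khoury [11]. Bachrach et al. prove near-linear bounds for *exact* optimization on bounded-degree graphs of logarithmic diameter. They also use codes to create approximation gaps on graphs of large degree. In these reductions the graph and its partition are designed together. Planted communication problems also underlie streaming lower bounds for constraint satisfaction, such as those of Fei, Minzer and Wang [12], where the constraint graph is random and is part of the input.

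In our results the graph is public and has polynomial growth, the gap matches the error of PM, and no logarithm is lost in the communication bound. In Theorems 1 and 2, the protocol also chooses the partition.

**Borrowed tools.** We use the expander codes of Sipser and Spielman [17]. Sparse linear systems that look locally random appear in the query lower bound of Bogdanov, Obata and Trevisan [7]. Composing such a test with a small two-party function follows Sherstov [15] and Shi and Zhu [16]; our function is the inner product, analyzed as in Chor and Goldreich [10]. The passage from discrepancy to information is in the spirit of Braverman and Weinstein [8], and the direct-sum argument follows Bar-Yossef et al. [5]. The spacing of rungs in our ladders is modeled on Laakso's spaces [14]. Subdividing an expander to slow its growth is a standard device.

**Organization.** Section 2 fixes the model, Section 3 gives the construction, and Section 4 states the results. Sections 5 and 6 contain the proofs, and Section 7 concludes.

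## 2 Setup

**Graphs.** Let $G=(V,E)$ have $n$ nodes and $m$ edges. As in [6], $G$ has *growth $(C,\rho)$* if, for every node and every integer $r\ge1$, at most $Cr^\rho$ nodes lie at distance less than $r$ from it. We write $[L]=\{1,\dots,L\}$, and $\log$ has base 2.

**Pairwise graphical model and MAP.** Given a finite alphabet $\Sigma$, node potentials $\phi_i$ and edge potentials $\psi_{ij}$, a MAP assignment $\mathbf x^*\in\Sigma^V$ maximizes
$$\mathcal H(\mathbf x)=\sum_{i\in V}\ln\phi_i(x_i)+\sum_{(i,j)\in E}\ln\psi_{ij}(x_i,x_j).$$
The *loss* of $\hat{\mathbf x}$ is $\mathcal H(\mathbf x^*)-\mathcal H(\hat{\mathbf x})$. A potential is *0/1* if its logarithm takes values in $\{0,1\}$.

We describe 0/1 potentials by attaching requirements to nodes and edges. A node or edge is *violated* if at least one of its requirements fails. Its log-potential is then 0, and is 1 otherwise. Thus $\mathcal H(\mathbf x)$ is $n+m$ minus the number of violations.

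**Definition 1 (Protocol).** The graph, the alphabet, the edge potentials and a string of random coins are public. Using only public information, a protocol partitions $V$ among any number of machines. Each machine then receives the potentials of its own nodes. The machines write bits on a common blackboard. The blackboard and the public information determine who writes next and when to stop. Finally, each machine outputs the labels $\hat x_i$ of its own nodes.

The *load* is the largest number of nodes on a machine, and the *cost* is the largest number of bits written. The protocol is *$(1-\delta)$-approximate* if $\mathbb E[\mathcal H(\hat{\mathbf x})]\ge(1-\delta)\mathcal H(\mathbf x^*)$ for every choice of 0/1 node potentials.

Pieces need not be connected, and computation is free. Cost $|\Sigma|n$ suffices to publish the input and compute $\mathbf x^*$.

**Guarantees of PM.** With an exact solver, PM is a protocol of cost zero. For nonnegative log-potentials and fixed growth $(C,\rho)$, it is $(1-\delta)$-approximate with load $O((\delta^{-1}\log\delta^{-1})^\rho)$ [6, Theorem 1(a)]. If $\mathcal B$ is the set of cut edges, its loss is at most
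$$\sum_{(i,j)\in\mathcal B}\big(\psi^U_{ij}-\psi^L_{ij}\big),\tag{1}$$
where $\psi^U_{ij}$ and $\psi^L_{ij}$ are the maximum and minimum of $\ln\psi_{ij}$ [6, Theorem 2(a)]. The proof of (1) applies to any partition.

**Expanders.** An *$(N,\Delta,\lambda)$-expander* is a $\Delta$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda\Delta$. For even $\Delta\ge4$ and all large $N$, one exists with $\lambda=(2\sqrt{\Delta-1}+1)/\Delta$ [1, Theorem 1.3]. The tensor product of an $(N_1,\Delta,\lambda)$-expander and an $(N_2,\Delta,\lambda)$-expander is an $(N_1N_2,\Delta^2,\lambda)$-expander. By the mixing lemma [2], the number of edges inside a vertex set $S$ satisfies
$$e(S)\le\frac{\Delta|S|}{2}\Big(\frac{|S|}{N}+\lambda\Big).\tag{2}$$

**Information.** Fix the coins of a protocol and let $\Pi$ be its transcript. The inputs producing a given transcript form a Cartesian product over the machines. Hence, if the machines' inputs are independent, they remain independent conditional on $\Pi$. The entropy $H(\Pi)$ is at most the expected length of $\Pi$. For independent $W_1,\dots,W_r$,
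$$\sum_i I(W_i;\Pi)\le I(W_1,\dots,W_r;\Pi)\le H(\Pi).\tag{3}$$

## 3 The Construction

**Step 1. The test.** Let $X$ be an $(N,\Delta,\lambda)$-expander with $M=\Delta N/2\ge N$ edges. Let $\kappa\in(0,1)$ be such that $k=\kappa\Delta$ is an integer and $\lambda\le\kappa/2$. Put $\gamma=\kappa^2/2$. Let $\mathbb F$ be a field of characteristic 2 with $q\ge\Delta$ elements, and let $t\ge1$.

At each vertex $j$ of $X$, assign distinct points $p_{j,e}\in\mathbb F$ to the incident edges. Define a linear code $\mathcal C\subseteq\mathbb F^{E(X)}$ as follows. Choose a polynomial $y_j$ of degree less than $k$ at every vertex, and give the edge $e=jj'$ the value $y_j(p_{j,e})+y_{j'}(p_{j',e})$.

A *word* $Z$ assigns a vector $Z_{j,e}\in\mathbb F^t$ to every half-edge $(j,e)$. It is *consistent* if some choice of the polynomials satisfies
$$\langle Z_{j,e},Z_{j',e}\rangle=y_j(p_{j,e})+y_{j'}(p_{j',e})\qquad\text{for every }e=jj'.\tag{4}$$
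In a uniformly random word, the $M$ inner products are independent. Each takes any given value with probability at most $q^{-1}+q^{-t}\le 2/q$.

**Step 2. Ladders.** Let $\nu(i)$ be the exponent of 2 in $i$. A *ladder* with width $\ell$, height $L$ and integer parameter $\beta\ge0$ has nodes $(i,a)\in[\ell]\times[L]$, called *cells*. Vertical edges join $(i,a)$ to $(i,a+1)$. A *rung* joins $(i,a)$ to $(i+1,a)$ exactly when
$$\nu(a)=\beta\,\nu(i).$$
The rungs between columns $i$ and $i+1$ therefore have spacing $h_i=2^{\beta\nu(i)+1}$. We require $\ell\ge\log L$, and that $h_i$ divides $L$ for all $i<\ell$.

Each cell stores a *datum*, which is part of the input. Its label includes a *marker* in $\{-,0,+\}$ and a *payload* of the same type as the datum. The requirements are as follows.

- Along a vertical edge, the payloads are equal, and the markers read upward are $(-,-)$, $(-,0)$, $(0,+)$ or $(+,+)$.
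- A bottom cell is not marked $+$, and a top cell is not marked $-$.
- The two ends of a rung have equal markers.
- In a cell marked $0$, the payload equals the datum.

Only the last requirement involves the datum, and it is a node requirement.

Given an assignment, the *position* of a column is one plus its number of $-$ markers, capped at $L$. A column is *intact* if none of its cells or vertical edges is violated. An intact column has exactly one marker $0$, located at its position, and all its payloads equal the datum stored there.

A *selection* chooses one height in each ladder under consideration. For any selection, all ladder requirements can be met by placing every column at the height chosen for its ladder.

**Step 3. Tiles.** For Theorems 1 and 2, we fix
$$\Delta_0=2^{18},\quad \Delta=\Delta_0^2,\quad\lambda=2^{-7},\quad\kappa=\tfrac14,\quad\gamma=\tfrac1{32},$$
$$\theta=2^{-13},\quad Q=2^{13}+1,\quad t=8(Q+2)/\gamma,\quad q=2^{4(\beta+13)}.$$
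Let $L$ be a large power of two, and let $\ell$ be the least power of two with $\ell\ge\log L$. Let $X$ be the tensor product of a $(B,\Delta_0,\lambda)$-expander $X_1$ and an $(\ell,\Delta_0,\lambda)$-expander. Thus $N=B\ell$.

A *tile* has one ladder for each vertex of $X_1$, so its columns are indexed by the vertices $j$ of $X$. A datum in column $j$ consists of $\Delta$ vectors of $\mathbb F^t$, one for each half-edge at $j$. A selection $a$ therefore reads a word $Z_a$ from the data. The label of a cell also includes a polynomial of degree less than $k$, required to be equal along vertical edges.

For every edge $e=jj'$ of $X$, the tile contains a path from the top cell of column $j$ to the top cell of column $j'$, called a *link*. In the label of each of its nodes, the link has its own register with values in $\mathbb F^t\times\mathbb F$. The requirements are as follows.

- At the first node, the register holds the $e$-component of the payload and the value of the polynomial at $p_{j,e}$.
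- Along each edge of the link, the register is unchanged.
- At the last node, the register and the local payload and polynomial satisfy equation (4) for $e$.

Links may overlap. The tile has *congestion* $\omega$ if no node lies on more than $\omega$ links.

**Size of the alphabet.** One alphabet, depending only on $\beta$ and $\omega$, accommodates all these components. Components that a node does not use are ignored. We will place node-disjoint tiles in a graph $G$, with no requirements on the remaining nodes and edges. The edge potentials do not depend on the data.

## 4 Main results

### 4.1 Graphs with polynomial growth

**Theorem 1.** *For every $\rho>1$ there are constants $C,c>0$ and a finite alphabet with the following property. For every $\delta\in(0,c)$ there are arbitrarily large connected graphs of growth $(C,\rho)$, with 0/1 edge potentials, on which every $(1-\delta)$-approximate protocol of load at most*
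$$c\,\big(\delta^{-1}\log\delta^{-1}\big)^{\rho}$$
*has cost at least $cn$.*

**Theorem 2.** *For every integer $d\ge2$ there are a constant $c>0$ and a finite alphabet with the following property. Let $\delta\in(0,c)$, and let $G$ be the $d$-dimensional grid with any side length at least $1/\delta$. There are 0/1 edge potentials on $G$ for which every $(1-\delta)$-approximate protocol of load at most $c\,\delta^{-d}$ has cost at least $cn$.*

### 4.2 The bound for general graphs

The next theorem shows that the coefficient 1 in (1) cannot be lowered with sublinear communication.

**Theorem 3.** *For every $\eta\in(0,1)$ there are a constant $c>0$ and a finite alphabet such that the following holds for infinitely many even $w$. Let $G$ be the grid with $w$ columns and $3w$ rows. Give its lower half to one machine and its upper half to another. There are 0/1 edge potentials, for which the sum in (1) equals $w$, such that every protocol with this partition and cost at most $cn$ satisfies*
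$$\mathbb E[\mathcal H(\hat{\mathbf x})]\le\mathcal H(\mathbf x^*)-(1-\eta)\sum_{(i,j)\in\mathcal B}\big(\psi^U_{ij}-\psi^L_{ij}\big)$$
*for some choice of 0/1 node potentials.*

### 4.3 Discussion of results

Theorem 1 is matched by PM. Theorem 2 is matched by running PM on randomly shifted cubes of side $b$. Each edge is then cut with probability $1/b$, and the sum of $\psi^U_{ij}-\psi^L_{ij}$ over all edges is at most $(2d+1)\mathcal H(\mathbf x^*)$ [6, Lemma 2]. So $b=\lceil(2d+1)/\delta\rceil$ suffices. In both settings, a constant-factor change in the load moves the required communication from zero to $\Theta(n)$.

The bounds apply to iterative methods. Divide a large grid into cubes of large side $b$, so that $O(n/b)$ edges are cut. Consider any method that sends $O(1)$ bits across each cut edge per iteration. By Theorem 2, it needs $\Omega(b)$ iterations to guarantee relative error $c'/b$, for a suitable constant $c'>0$. With no iterations at all, the relative error is already $O(1/b)$.

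Paths behave differently. On a path divided into intervals, max-product solves a 0/1 model exactly with $O(1)$ bits per cut edge. So Theorem 2 fails for $d=1$.

Our alphabets are very large constants, and we have not tried to optimize them. We make no claim about binary variables, or about the modularity results of [6].

## 5 Proofs of Theorems 1, 2: many machines

**Hiding a consistent word.** The following lemma is used for all three theorems. It holds for any parameters allowed in Step 1, and we prove it at the end of this section.

**Lemma 1.** *Divide the half-edges of $X$ among at most $Q$ teams, so that at most $\gamma M/2$ edges have both halves in one team. Suppose $t\ge8(Q+2)/\gamma$. Let $Z$ be a uniformly random word. Let $\Pi$ be a finite-valued random variable such that the teams' parts of $Z$ are independent conditional on $\Pi$. Then conditioning on the consistency of $Z$ changes the law of $\Pi$, in total variation, by at most*
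$$\frac{I(Z;\Pi)+Q+2}{N}.$$

We will apply it to a uniformly random selection $a$. Let $D$ be uniform data on a family of ladders. The $L$ cyclic shifts of a selection read disjoint sets of cells, so (3) gives
$$\mathbb E_a\, I(Z_a;\Pi)\le\frac{I(D;\Pi)}{L}.\tag{5}$$

**Counting cheap interfaces.** Each column has $L$ possible positions. The rungs reduce this freedom to a constant number of bits per column, even when some columns are not intact.

**Lemma 2.** *Consider ladders with common parameters and $R$ columns in total. There is a set $\mathcal W\subseteq[L]^R$, independent of the data, with $|\mathcal W|\le2^{(\beta+10)R}$, that contains the position vector of every assignment with at most $R$ violations.*

*Proof.* Work first in one ladder. Let $a_i$ be the position of column $i$, let $v_i$ be its number of violated vertical edges, and let $g_i$ be the number of violated rungs between columns $i$ and $i+1$.

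Consider the indicator of the marker $-$ along column $i$. Every upward change from 0 to 1 violates an edge. Hence the indicator changes at most $2v_i+1$ times.

Divide the heights into consecutive blocks of length $h_i$. Each block contains one rung between columns $i$ and $i+1$. The two indicators agree throughout the block unless that rung is violated or one of them changes inside the block. Therefore
$$r_i:=\Big\lceil\frac{|a_{i+1}-a_i|}{h_i}\Big\rceil\le g_i+2v_i+2v_{i+1}+2.$$
Over all ladders, the $r_i$ sum to at most $6R$. So there are at most $\binom{7R}{R}\le2^{7R}$ choices for them.

Given $r_i$, the difference $a_{i+1}-a_i$ has at most $2h_i$ values. Since $\sum_{i<\ell}\nu(i)\le\ell$, we have $\prod_{i<\ell}2h_i\le2^{(\beta+2)\ell}$ in each ladder. Finally, the first columns of the ladders have $L^{R/\ell}\le2^R$ joint positions. Multiplying these bounds proves the lemma. ∎

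**The value of a tile.** For a tile of congestion $\omega$, put
$$f=\frac{M}{4(\Delta+\omega)}\le N.$$

**Lemma 3.** *(a) If $Z_a$ is consistent for some selection $a$, the tile has an assignment with no violation. (b) For uniform data, with probability at least $1-2^{-N}$, every assignment has more than $f$ violations in the tile.*

*Proof.* For (a), place the columns according to $a$, give them polynomials satisfying (4), and fill in the registers.

For (b), take an assignment with at most $f$ violations. At most $f$ columns are not intact, and at most $\omega f$ links contain a violated node or edge. Let $Z$ be the word stored at the positions of the columns, and let $y_j$ be the polynomial in the top cell of column $j$. Then (4) holds for all but $(\Delta+\omega)f=M/4$ edges.

Take a union bound over the position vector in $\mathcal W$, the $q^{kN}=q^{M/2}$ choices of polynomials, and the set of edges on which (4) holds. For each fixed position vector, $Z$ is uniform. So such an assignment exists with probability at most
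$$2^{(\beta+10)N}\,q^{M/2}\,2^M\,(2/q)^{3M/4}\le2^{(\beta+12)M}q^{-M/4}=2^{-M}\le 2^{-N}.\qquad∎$$

**Lower bound for graphs containing tiles.**

**Proposition 1.** *Fix $\beta$, $\omega$ and $A$. There is $c_1>0$ such that the following holds for all sufficiently large $L$ and $B$. Suppose $G$ contains $T$ node-disjoint tiles of congestion $\omega$, and $n+m\le A\,TNL$. If $\delta<c_1/L$, then no protocol of load at most $\theta NL$ and cost at most $TNL/32$ is $(1-\delta)$-approximate.*

*Proof.* Fix a protocol with this load and cost. We show that its expected loss on a random input is at least $Tf/8$.

*The input.* Each tile is *planted* independently with probability $1/2$. An unplanted tile receives uniform data. In a planted tile, choose a uniform selection $a$, and then uniform data conditional on $Z_a$ being consistent. Write $D_\tau$ for the data of tile $\tau$.

*An inspection.* The output is not on the blackboard, so we append a short test. Using fresh public coins, inspect each node and edge independently with probability $1/f$. For an inspected node, its owner announces whether the output violates it. For an inspected edge, the labels of its ends are announced.

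This adds $O((n+m)/f)=O(TL)$ bits in expectation. For large $N$, the extended transcript $\Pi$ therefore has expected length at most $TNL/16$. Say that a tile *raises an alarm* if one of its inspected nodes or edges is violated. This event is determined by $\Pi$ and the coins.

*Information about one tile.* Let $Y_\tau$ consist of all the coins, the set of planted tiles other than $\tau$, and the data of those tiles. It is independent of whether $\tau$ is planted. Put
$$I_\tau=I(D_\tau;\Pi\mid Y_\tau,\ \tau\text{ unplanted}).$$
Condition on the coins, the set of planted tiles and their data. The data of the unplanted tiles are then independent. Applying (3) to them and averaging gives $\frac12\sum_\tau I_\tau\le TNL/16$, that is,
$$\frac1T\sum_\tau I_\tau\le\frac{NL}{8}.\tag{6}$$

*Teams.* Fix $\tau$ and a value of $Y_\tau$. This fixes the partition. Each machine owns at most $\theta NL$ of the $NL$ cells of $\tau$. Group the machines greedily, closing a team once it owns at least $\theta NL$ cells. This gives at most $Q$ teams, each owning at most a fraction $2\theta$ of the cells.

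For a selection $a$, let $S_i$ be the set of columns whose selected cell belongs to team $i$. That team holds all half-edges of $Z_a$ at these columns. Put $s(a)=\sum_i(|S_i|/N)^2$.

The mean of $s(a)$ is the probability that the selected cells of two independent uniform columns belong to one team. The columns lie in the same ladder with probability $1/B$. Otherwise their selected heights are independent. Two independent uniform cells belong to one team with probability at most $2\theta$. Hence, for $B\ge2^{12}$,
$$\mathbb E_a\,s(a)\le 1/B+2\theta\le2^{-11}.$$
By Markov's inequality, $s(a)\le2^{-7}$ with probability at least $15/16$. For such $a$, (2) shows that the number of edges of $X$ with both halves in one team is at most
$$M\big(s(a)+\lambda\big)\le M/64=\gamma M/2.$$

*Planting is rarely noticed.* Given $Y_\tau$ and that $\tau$ is unplanted, all remaining data are independent and uniform. So the teams' data are independent conditional on $\Pi$. Planting $\tau$ at $a$ amounts to conditioning this experiment on the consistency of $Z_a$. Lemma 1 therefore applies whenever $s(a)\le 2^{-7}$.

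Average over $a$ using (5), and then over $Y_\tau$. The laws of $(Y_\tau,\Pi)$ with $\tau$ planted and with $\tau$ unplanted differ in total variation by at most
$$\epsilon_\tau:=\frac1{16}+\frac{I_\tau}{NL}+\frac{Q+2}{N}.$$
By (6), the average of $\epsilon_\tau$ over the tiles is at most $1/4$ for large $N$.

*The loss.* By Lemma 3(b), an unplanted tile raises an alarm with probability at least $(1-2^{-N})(1-e^{-1})\ge1/2$. So a planted tile $\tau$ raises one with probability at least $1/2-\epsilon_\tau$. The alarm probability is at most the expected number of violations in $\tau$ divided by $f$. Thus, conditional on being planted, $\tau$ has at least $f(1/2-\epsilon_\tau)$ violations in expectation.

The loss is a sum of nonnegative contributions from the tiles. By Lemma 3(a), a planted tile contributes its full number of violations. The expected loss is therefore at least
$$\sum_\tau\frac12\,f\Big(\frac12-\epsilon_\tau\Big)\ge\frac{Tf}{8}.$$
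Since $\mathcal H(\mathbf x^*)\le n+m\le A\,TNL$, the proposition holds with $c_1=f/(8AN)=\Delta/(64A(\Delta+\omega))$. ∎

**Completing the proof of Theorem 1.** Take
$$\beta=\lceil1/(\rho-1)\rceil,\qquad B=\lceil L^{\rho-1}(\log L)^\rho/\ell\rceil.$$
Make each link a path of length $L$ with its own new internal nodes. The tile is connected and has congestion $\Delta$. It has $\Theta(NL)=\Theta((L\log L)^\rho)$ nodes and edges. We show that its balls of radius $r\ge1$ have $O(r^\rho)$ nodes, with constants depending only on $\rho$.

*Case 1: $r\le L$.* Call the space between columns $i$ and $i+1$ of a ladder *gap $i$*. Let $u\ge2$ be least such that $2^{\beta(u-1)}>r$. Any $2^{u+1}$ consecutive gaps include one with $\nu(i)=u$ and one with $\nu(i)=u-1$. Rungs in these two gaps have heights that differ by a nonzero multiple of $2^{\beta(u-1)}$. Hence a path of length at most $r$ inside a ladder crosses fewer than $2^{u+1}\le8r^{1/\beta}$ different gaps.

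A path of length less than $L$ cannot traverse a link. So the ball meets at most two ladders, and $O(r^{1/\beta})$ columns in each. Each such column, together with its links, contributes $O(r)$ nodes. So does the link containing the center, if there is one. The total is $O(r^{1+1/\beta})=O(r^\rho)$.

*Case 2: $L<r\le c_2L\log L$, where $c_2=(\rho-1)/(2\log\Delta_0)$.* Links join only ladders that are adjacent in $X_1$. So the ball is covered by $O(\Delta_0^{r/L})=O(L^{(\rho-1)/2})$ ladders and their links. Each ladder with its links has $O(\ell L)$ nodes. Since $\ell=O(\log L)$, the total is $O(L^\rho)=O(r^\rho)$.

*Case 3: $r>c_2L\log L$.* The whole tile has $O((L\log L)^\rho)=O(r^\rho)$ nodes.

Form $G$ from any number $T$ of tiles, joining consecutive tiles by a path of length $NL$. A ball of radius $r\le NL$ is covered by at most two balls within tiles and $O(r)$ further nodes. A larger ball meets $O(r/(NL))$ tiles and paths, and so has $O(r)$ nodes. Thus $G$ is connected and has growth $(C,\rho)$, with $C$ depending only on $\rho$. Also $n+m=O(TNL)$.

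Given a small $\delta$, let $L$ be the largest power of two below $c_1/\delta$. Then $\theta NL=\Omega((\delta^{-1}\log\delta^{-1})^\rho)$ and $TNL/32=\Omega(n)$. Proposition 1 gives the theorem. ∎

**Completing the proof of Theorem 2.** Take $\beta=0$ and $B=L^{d-1}/\ell$, so that $N=L^{d-1}$. Place the columns over the points of $[L]^{d-1}$, in layers $1,\dots,L$. Each ladder occupies $\ell$ consecutive columns along the first axis, so its rungs are grid edges. We route the links through higher layers by the standard method for product networks [3].

First, every permutation of $[L]^{d-1}$ is a composition of $2d-3$ permutations, each changing only one fixed coordinate. This is trivial for $d=2$. For $d>2$, write the set as $P\times[L]$. Form a bipartite multigraph on two copies of $P$, with an edge for each point, from its $P$-coordinate to that of its image. This graph is $L$-regular, so it splits into $L$ perfect matchings. Now change the last coordinate of each point to the index of its matching, permute $P$ within each slice, and correct the last coordinate. Apply induction to the middle step in all slices simultaneously.

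A factor that changes coordinate $i$ is routed in $L$ new layers. The route entering over $x$ climbs to the $x_i$-th new layer, runs parallel to axis $i$ until it is over its image, and climbs to the last new layer. A node lies on at most one first climb, one run and one second climb. After the last factor, each route descends vertically to layer $L$. So a permutation is routed with at most four routes through any node.

Orient the edges of $X$ arbitrarily. By König's edge-coloring theorem they split into $\Delta$ partial permutations. Extend each to a permutation and route it. Keep the routes that correspond to edges, and shorten them to paths. This gives a tile of congestion $4\Delta$ inside $[L]^{d-1}\times[(2d-2)L]$.

A grid of side at least $(2d-2)L$ contains $T=\Theta(n/L^d)$ disjoint boxes of this shape. Hence $n+m\le A\,TNL$, with $A$ depending only on $d$. We may decrease $c_1$ so that $c_1\le1/(2d)$. Let $L$ be the largest power of two below $c_1/\delta$. Then the side of the grid is at least $1/\delta\ge(2d-2)L$, and $\theta NL=\Omega(\delta^{-d})$. Proposition 1 gives the theorem. ∎

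**Proof of Lemma 1.** We first record the distance of the dual code, by the argument of [17].

**Lemma 4.** *Every nonzero $z\in\mathcal C^\perp$ has at least $\gamma M$ nonzero coordinates.*

*Proof.* Let $S$ be the set of vertices incident with the support of $z$. At each $j\in S$ we have $\sum_{e\ni j}z_e\,y(p_{j,e})=0$ for every polynomial $y$ of degree less than $k$. By interpolation, more than $k$ edges at $j$ lie in the support. So the support has at least $k|S|/2$ edges, all inside $S$. By (2), $|S|/N\ge\kappa-\lambda\ge\kappa/2$. The support therefore has at least $k\kappa N/4=\gamma M$ edges. ∎

Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character, and define
$$\chi_z(Z)=\chi\Big(\sum_{e=jj'}z_e\langle Z_{j,e},Z_{j',e}\rangle\Big),\qquad\Phi(Z)=\sum_{z\in\mathcal C^\perp}\chi_z(Z).$$
Then $\Phi$ equals $|\mathcal C^\perp|$ on consistent words and vanishes on all others.

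Let $g_i$ be a function of team $i$'s part of $Z$, with values in $[0,2^N]$. We claim that, for uniform $Z$,
$$\Big|\,\mathbb E\Big[\Phi\prod_ig_i\Big]-\prod_i\mathbb E[g_i]\,\Big|\le2^{-N}.\tag{7}$$
The term $z=0$ contributes $\prod_i\mathbb E[g_i]$. Fix $z\ne0$. By Lemma 4, at least $\gamma M/2$ edges of its support have their halves in different teams. A random division of the teams into two sides separates each such pair with probability $1/2$. So some division separates $r\ge\gamma M/4$ of these edges.

Fix all vectors except those on these $r$ edges. Let $x,x'\in\mathbb F^{tr}$ collect the remaining vectors on the two sides. Then
$$\chi_z\prod_ig_i=\pm\, g(x)\,g'(x')\,\chi\Big(\sum_ez_e\langle x_e,x'_e\rangle\Big),\qquad\|g\|_\infty\|g'\|_\infty\le2^{QN}.$$
The last factor, viewed as a matrix in $x$ and $x'$, has entries $\pm1$ and orthogonal rows. Its operator norm is therefore $q^{tr/2}$. So the average over $x,x'$ has absolute value at most
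$$2^{QN}q^{-tr/2}\le2^{QN}q^{-(Q+2)M}.$$
Summing over at most $q^M$ choices of $z$, and using $M\ge N$, proves (7). In particular, $\mathbb E[\Phi]\le1+2^{-N}$.

Now condition on $\Pi=\pi$. The density of $Z$ relative to the uniform law is a product $\prod_ip_i$ over the teams. Put $K_i=\mathbb E[p_i\log p_i]$, with the expectation under the uniform law, and $K(\pi)=\sum_iK_i$. The average of $K(\pi)$ over $\Pi$ is $I(Z;\Pi)$.

Let $g_i=p_i\mathbf 1\{p_i\le2^N\}$. Since $-p\log p\le1$ for $0\le p\le1$,
$$1-\mathbb E[g_i]\le\frac{\mathbb E[p_i\max(\log p_i,0)]}{N}\le\frac{K_i+1}{N}.$$
As $\Phi\ge0$, inequality (7) yields
$$\mathbb E[\Phi\mid\Pi=\pi]\ge\mathbb E\Big[\Phi\prod_ig_i\Big]\ge1-\frac{K(\pi)+Q}{N}-2^{-N}.$$
By Bayes' rule,
$$\frac{\mathbb P(\Pi=\pi\mid Z\text{ consistent})}{\mathbb P(\Pi=\pi)}=\frac{\mathbb E[\Phi\mid\Pi=\pi]}{\mathbb E[\Phi]}\ge1-\frac{K(\pi)+Q}{N}-2^{1-N}.$$
The total variation distance is the mean, under the law of $\Pi$, of the positive part of one minus this ratio. It is thus at most $(I(Z;\Pi)+Q+2)/N$. ∎

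## 6 Proof of Theorem 3: two machines

To reach the constant 1, we lay out the test so that a violation can excuse only one equation or supply only one extra field element.

**The layout.** Choose a power $\kappa$ of $1/2$ with $\kappa\le\eta/8$. Choose a power of two $\Delta$ large enough that $k=\kappa\Delta$ is an integer and $(N,\Delta,\kappa/2)$-expanders exist for all large $N$. Let $X$ be such an expander. Put $Q=2$ and $t=32/\gamma$, and let $q$ be a power of two with $q\ge2^{4(\Delta+23)/\eta}$.

Set $w=M$, and index the columns of the grid by the edges of $X$. Note that $kN=2\kappa w\le\eta w/4$. The code $\mathcal C$ is the row space of a $w\times w$ matrix $\Gamma$ with one row for each of the $kN$ polynomial coefficients, padded with zero rows. Each row has at most $\Delta$ nonzero entries.

The bottom third and the top third of the grid are ladders with $\beta=0$ and $\ell=L=w$. In column $e$, a datum of the bottom ladder is a vector of $\mathbb F^t$ for one half of $e$. A datum of the top ladder is a vector for the other half. A selection $a$ of one row in each ladder thus reads a word $Z_a$.

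Every node carries two payloads $u,u'\in\mathbb F^t$, required to be unchanged along all vertical edges. The bottom ladder compares $u$ with its data, and the top ladder compares $u'$ with its data.

The node in column $e$ and row $r\in[w]$ of the middle third also carries $\xi_{r,e},\sigma_{r,e}\in\mathbb F$. Horizontal edges of the middle third require equal values of $\xi$. In each column we require
$$\sigma_{1,e}=\Gamma_{1,e}\,\xi_{1,e},\qquad \sigma_{r,e}=\sigma_{r-1,e}+\Gamma_{r,e}\,\xi_{r,e}\quad(r\ge2),\qquad \sigma_{w,e}=\langle u,u'\rangle.$$
The first and last of these are node requirements, and the others belong to vertical edges. Each of the $w$ cut edges can be either satisfied or violated, so the sum in (1) equals $w$.

If some $Z_a$ is consistent, there is an assignment with no violation: place the columns according to $a$, and let the rows of the middle third carry the coefficients of polynomials satisfying (4).

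**The value for uniform data.**

**Lemma 5.** *For uniform data, with probability $1-o(1)$ as $N\to\infty$, every assignment has more than $(1-\eta/2)w$ violations.*

*Proof.* Take an assignment with at most $(1-\eta/2)w$ violations. Let $f_1$ be the number of columns of the whole grid that contain a violated node or vertical edge. Let $f_2$ be the number of violated horizontal edges in the middle third. Then $f_1+f_2\le(1-\eta/2)w$.

Put $b_e=\sum_r\Gamma_{r,e}\xi_{r,e}$. In each of the other $w-f_1$ columns, $b_e$ equals the inner product of the two data stored at the positions of that column in the two ladders.

We count the possible vectors $b$. In each nonzero row of $\Gamma$, list from left to right the values $\xi_{r,e}$ with $\Gamma_{r,e}\ne0$. Consecutive entries of a list can differ only if a violated edge lies between them. The lists have at most $\Delta w$ entries in total. So there are at most $2^{\Delta w}$ choices for the places where they change, and they consist of at most $kN+f_2$ constant runs. Hence $b$ lies in a set of size at most $2^{\Delta w}q^{kN+f_2}$ that does not depend on the data.

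By Lemma 2 with $R=2w$, there are at most $2^{20w}$ position vectors. Take a union bound over $f_1$, $f_2$, the positions, the set of $f_1$ damaged columns, and $b$. Such an assignment exists with probability at most
$$\sum_{f_1,f_2}2^{20w}\,2^w\,2^{\Delta w}q^{kN+f_2}\,(2/q)^{w-f_1}\le(w+1)^2\,2^{(\Delta+22)w}q^{-\eta w/4}\le(w+1)^22^{-w}.\qquad∎$$

**Completing the proof of Theorem 3.** Let $c=\eta/(12\Delta)$, and consider a protocol of cost at most $cn=3cw^2$. Extend it as follows. The lower machine announces the labels of its top row and the number of violations within its half. The upper machine then announces the total number of violations. This adds $O(w)$ bits.

Fix the coins and take uniform data. For every selection $a$, the two halves of every edge of $X$ belong to different machines. By (3) and (5),
$$\mathbb E_a\,I(Z_a;\Pi)\le3cw+O(1).$$
Define the planted distribution by choosing a uniform $a$ and conditioning on the consistency of $Z_a$. By Lemma 1, the laws of the transcript under uniform and planted data differ in total variation by at most
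$$\frac{3cw+O(1)}{N}=\frac{3c\Delta}{2}+o(1)=\frac\eta8+o(1).$$

By Lemma 5, under uniform data the announced total exceeds $(1-\eta/2)w$ with probability $1-o(1)$. For large $N$, it therefore does so under planted data with probability at least $1-\eta/2$. This holds for every value of the coins.

A planted instance has an assignment with no violation. So the expected loss under the planted distribution is at least $(1-\eta/2)^2w\ge(1-\eta)w$, and some instance has expected loss at least this large. ∎

## 7 Conclusion

For worst-case MAP inference over large constant alphabets, with a partition that ignores the node potentials, sublinear communication does not improve on Partition-Merge. It cannot reduce the piece size by more than a constant factor, either for growth degree $\rho>1$ or on grids of dimension at least two. Nor can it lower the constant in the additive error bound. It remains open whether the piece-size thresholds persist for binary variables and arbitrary partitions, and what the corresponding trade-off is for modularity, where the graph itself is the input.

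## References

1. N. Alon. Explicit expanders of every degree and size. *Combinatorica* 41, 2021. arXiv:2003.11673.
2. N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72, 1988.
3. F. Annexstein and M. Baumslag. A unified approach to off-line permutation routing on parallel networks. *SPAA*, 1990.
4. N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf and A. Paz. Hardness of distributed optimization. *PODC*, 2019. arXiv:1905.10284.
5. Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* 68, 2004.
6. V. Blondel, K. Jung, P. Kohli and D. Shah. Partition-Merge: Distributed inference and modularity optimization. arXiv:1309.6129, 2013.
7. A. Bogdanov, K. Obata and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
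8. M. Braverman and O. Weinstein. A discrepancy lower bound for information complexity. *APPROX-RANDOM*, 2012.
9. K. Censor-Hillel, S. Khoury and A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. *DISC*, 2017.
10. B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing* 17, 1988.
11. Y. Efron, O. Grossman and S. Khoury. Beyond Alice and Bob: Improved inapproximability for maximum independent set in CONGEST. *PODC*, 2020.
12. Y. Fei, D. Minzer and S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400, 2026.
13. K. Jung and D. Shah. Local approximate inference algorithms. arXiv:cs/0610111, 2006.
14. T. J. Laakso. Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *Geometric and Functional Analysis* 10, 2000.
15. A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing* 40, 2011.
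16. Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Information and Computation* 9, 2009.
17. M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory* 42, 1996.
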